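# The Spectrum of Loss Bounds for Online Multilabel Ranking with Top-$k$ Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine all the rates at which an online learner with top-$k$ feedback can drive a multilabel ranking loss to zero, when some ranker in a known finite class has zero loss. Up to a logarithmic factor the minimax cumulative loss is $T^\beta$, and we list the possible exponents exactly. For proper losses and $k=1$ they are $1,\frac23,\frac47,\frac8{15},\dots$, together with $\frac12$ and $0$. For every $k\ge2$ the list also contains every rational in $[0,\frac25]$, and an explicit subset of $(\frac25,\frac12)$ whose closure has measure zero and Hausdorff dimension one. No other exponent occurs in any finite partial monitoring game. This gives a realizable counterpart of the classification theorem for partial monitoring, in which only four rates appear.

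## 1. INTRODUCTION

A central result on learning from limited feedback is the classification of finite partial monitoring games. Whatever the loss and the feedback, the minimax regret is $0$, $\Theta(T^{1/2})$, $\Theta(T^{2/3})$ or $\Theta(T)$ (Bartók et al., 2014; Lattimore and Szepesvári, 2019). Multilabel ranking with top-$k$ feedback is such a game. However, the work of Raman et al. (2019) on boosting with this feedback raises questions that the classification does not address.

First, boosting assumes that accurate prediction is possible and aims to make the loss itself small. The basic model of this situation is the *realizable* one, in which some ranker in a known class has zero loss. Second, this goal can be reachable when small regret is not. Raman et al. control the weighted rank loss even though their estimator cannot estimate it. Third, their method needs a surrogate that decomposes over pairs of labels, and they ask which other losses can be used. We answer the information-theoretic form of this question: which losses can be driven to zero with top-$k$ feedback, and at what rates?

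Earlier work covers particular losses and particular kinds of feedback. Chaudhuri and Tewari (2017) and Zhang and Tewari (2023) found the top-$k$ regret rates of the unnormalized ranking measures. The former also proved linear regret for AUC, NDCG and average precision when $k=1$. Realizable rates are known for apple tasting (Helmbold et al., 2000; Raman et al., 2024), and Lee et al. (2020) studied small-loss bounds for feedback graphs. General one-round complexity measures are available (Foster et al., 2022; Lattimore, 2022), including for constrained adversaries (Chen and Rakhlin, 2025), but they do not tell us which rates occur in finite games. The closest result is that of Lattimore (2022). For Rustichini's notion of regret, he found a finite game with exponent $4/7$, noted that the example generalizes, and conjectured a classification. To our knowledge, the realizable rates have not been classified.

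The difficulty is that the price and the precision of an observation both depend on how rare certain label sets are. A ranking that seldom errs is cheap to play. A pattern that seldom appears can be counted with little noise. These observations can show that other label sets are rarer still, and the dependence can be circular. We show that the resulting exponents are exactly described by the expected halting times of finite machines that flip fair coins.

Specifically, we give an elimination algorithm and a lower bound that reduce the minimax loss to a convex program. This step adapts known techniques. Our main contribution is to find all the exponents of this program, and to attain each of them with a proper ranking loss and only two rankers (Theorem 8). For instance, the exponents $3/7$ and $5/12$ occur with top-2 feedback, while $3/5$ and $5/11$ occur in no finite game.

## 2. PRELIMINARIES

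The labels are $[m]=\{1,\dots,m\}$. For a ranking $\sigma$, we write $\mathcal T^k(\sigma)$ for the set of its $k$ highest labels. Given a set $R$ of relevant labels, the *inversions* of $\sigma$ are
$$\operatorname{Inv}(\sigma,R)=\{(u,v): u\in R,\ v\notin R,\ \sigma\text{ ranks }v\text{ above }u\}.$$
There are no inversions exactly when $R$ is a prefix of $\sigma$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on the game and the class defined below. Statements about a parameter $\lambda$ or $T$ that use these symbols hold for all large values of the parameter. We set $0/0=0$.

### 2.1. Problem Setting

A *game* consists of a finite set $A$ of actions, a finite set $Y$ of outcomes, a loss $L:A\times Y\to[0,1]$, and a feedback function $\Phi$ on $A\times Y$. In ranking with top-$k$ feedback, actions are rankings, outcomes are sets $R\subseteq[m]$, and $\Phi(\sigma,R)=R\cap\mathcal T^k(\sigma)$.

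**Definition 1 (Properness).** A ranking loss is *proper* if $L(\sigma,R)=0$ whenever $\operatorname{Inv}(\sigma,R)=\emptyset$, and $L(\sigma,R)\le L(\sigma',R)$ whenever $\operatorname{Inv}(\sigma,R)\subseteq\operatorname{Inv}(\sigma',R)$.

Raising a relevant label or lowering an irrelevant one never increases such a loss. This is the monotonicity assumed by Raman et al. (2019). We assume no decomposability.

Let $Z(a)=\{y:L(a,y)=0\}$. A *class* is a finite set $\mathcal H$ of $N$ maps $h:\mathcal X\to A$. We assume that every $Z(h(x))$ is nonempty, which is automatic for proper losses. Only the vector $(h(x))_{h\in\mathcal H}$ matters, so we may take $\mathcal X$ to be finite.

The adversary fixes a sequence $(x_t,y_t)_{t\le T}$ that is *realizable*: some $h^*\in\mathcal H$ has $y_t\in Z(h^*(x_t))$ for all $t$. In round $t$ the learner sees $x_t$, chooses any $a_t\in A$, possibly at random, and observes only $\Phi(a_t,y_t)$. The minimax loss is
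$$V_T=\inf_{\text{learners}}\ \sup_{\text{realizable sequences}}\ \mathbb E\sum_{t=1}^TL(a_t,y_t).$$

### 2.2. Comparing Loss with Information

Fix $x\in\mathcal X$ and $S\subseteq\mathcal H$ with $|S|=n\ge1$. A *configuration* $\mu=(\mu_h)_{h\in S}$ gives each $h$ a distribution $\mu_h$ on $Z(h(x))$. Let $P_h^a(o)$ be the probability under $\mu_h$ that action $a$ receives feedback $o$. Define
$$\ell_a(\mu)=\sum_{h\in S}\mathbb E_{y\sim\mu_h}L(a,y),\qquad I_a(\mu)=n-n\sum_o\prod_{h\in S}P_h^a(o)^{1/n}.$$
The last sum is the affinity of Matusita (1967). Thus $I_a$ measures how well action $a$ separates the members of $S$.

**Lemma 1.** The function $I_a$ is convex, and $I_a\ge\sum_o\big(\sqrt{P_h^a(o)}-\sqrt{P_{h'}^a(o)}\big)^2$ for all $h,h'\in S$. Moreover,
$$I_a\asymp\sum_o\sum_{h,h'\in S}\frac{(P_h^a(o)-P_{h'}^a(o))^2}{\sum_{h''\in S}P_{h''}^a(o)}.\tag{1}$$

All proofs appear in Appendix A. For $\lambda>0$, consider the configurations in which every action pays at least $\lambda$ per unit of information:
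$$\mathcal C_{x,S}(\lambda)=\{\mu:\lambda I_a(\mu)\le\ell_a(\mu)\text{ for all }a\in A\}.$$
These sets are compact and convex, and they shrink as $\lambda$ grows. We put
$$\varepsilon(\lambda)=\max_{x,S}\ \max_{\mu\in\mathcal C_{x,S}(\lambda)}\ \min_{a\in A}\ell_a(\mu),$$
where a maximum over the empty set is $0$. This is a variant of the decision-estimation coefficient (Foster et al., 2022; Chen and Rakhlin, 2025).

## 3. ALGORITHM AND RATES

We first show that $\varepsilon$ determines $V_T$ up to a logarithmic factor. We then find every way in which $\varepsilon$ can decay.

### 3.1. An Optimal Algorithm

#### 3.1.1. Top-$k$Elim Details

The algorithm works in any game. It chooses its randomization and its test statistics together by a minimax argument, as in exploration by optimisation (Lattimore and Szepesvári, 2020).

**Lemma 2.** For all $x,S,\lambda,T$ there are a distribution $\pi$ on $A$, real functions $u_h(a,o)$ and real numbers $c_h$, for $h\in S$, such that $\sum_hu_h\equiv0$, $\sum_hc_h\le\varepsilon(\lambda)+1/T$, and
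$$\mathbb E_{a\sim\pi}\Big[L(a,y)+\lambda\big(e^{u_h(a,\Phi(a,y))}-1\big)\Big]\le c_h\quad\text{for all }h\in S,\ y\in Z(h(x)).\tag{2}$$

**Algorithm 1 (Top-$k$Elim).** The inputs are $\lambda$ and $T$. Start with $S=\mathcal H$ and scores $G_h=0$. In round $t$:

1. Receive $x_t$, and take $\pi,u,c$ from Lemma 2 for $(x_t,S)$.
2. Play $a_t\sim\pi$ and observe the feedback $o_t$.
3. For each $h\in S$, add $u_h(a_t,o_t)-c_h/\lambda$ to $G_h$.
4. If some scores exceed $\log(NT)$, remove those $h$ from $S$ and reset all scores to $0$.

If $S$ becomes empty, play arbitrarily.

#### 3.1.2. Top-$k$Elim Loss Bound

**Theorem 3 (Top-$k$Elim, General Loss Bound).** On every realizable sequence, the expected loss of Top-$k$Elim is at most
$$T\varepsilon(\lambda)+\lambda N^2\log(NT)+N+2.$$

The lower bound uses a stopping argument similar to that of Lattimore (2022).

**Theorem 4 (General Lower Bound).** For all $\lambda>0$ and $T\ge1$,
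$$V_T\ge\frac1{2N}\min\Big\{T\varepsilon(\lambda),\ \frac{\lambda}{4N^2}\Big\}.$$

### 3.2. The Possible Rates

#### 3.2.1. Coin Sets

The following calculation motivates our main definition. Give the learner a loss budget $\lambda=\delta^{-2}$. It can play a ranking of expected loss $\delta^v$ about $\delta^{-2-v}$ times. If that ranking reveals a pattern of probability $\delta^u$, the probability can be estimated to within $\delta^{1+(u+v)/2}$.

**Definition 2 (Coin set).** A *coin set* is a finite set $W$ of nonnegative rationals that contains $0$, and in which every nonzero $w$ satisfies
$$w=1+\frac{u+v}2\quad\text{for some }u,v\in W.$$

One may think of a machine in state $w$ that flips a fair coin to move to $u$ or $v$, and halts at $0$. Then $w$ is its expected number of flips.

To describe the maxima of coin sets, let $f(t)=2t\bmod1$, and put
$$\mathcal E=\{2-2^{1-n}:n\ge0\},\qquad K=\{1-2^{-i}-2^{-j}:i,j\ge1\}.$$
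Let $\Theta$ be the set of rationals $\theta\in[0,1)$ whose orbit $\theta,f(\theta),f^2(\theta),\dots$ stays at most $\theta$, up to and including its first visit to $K$. If there is no such visit, the whole orbit must stay at most $\theta$. Rational orbits are finite, so membership is easy to check. The condition resembles the one of Parry (1960) for expansions in non-integer bases.

**Proposition 5.** The maxima of coin sets form the set
$$\mathcal E\ \cup\ (2+\Theta)\ \cup\ \big(\mathbb Q\cap[3,\infty)\big).$$
The closure of $\Theta$ has Lebesgue measure zero and Hausdorff dimension one.

The next result shows that the calculation above accounts for every game. Related chains of square roots appear in error bounds for matrix inequalities (Sturm, 2000). Allamigeon et al. (2018) connect nonarchimedean semidefinite programs to stochastic games under a genericity assumption. We need no such assumption.

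**Proposition 6.** For every game and class, either $\varepsilon(\lambda)=0$ for all large $\lambda$, or $\varepsilon(\lambda)\asymp\lambda^{-\tau/2}$, where $\tau$ is the maximum of a coin set. In the second case, a proper ranking loss with $k=1$ has $\tau\le2$.

Ranking imposes no further restriction.

**Proposition 7.** Let $\tau$ be the maximum of a coin set. Suppose that $k\ge2$, or that $k=1$ and $\tau\le2$. Then for some $m$ there are a proper $\{0,1\}$-valued ranking loss and a class of two constant rankers with $\varepsilon(\lambda)\asymp\lambda^{-\tau/2}$ under top-$k$ feedback.

#### 3.2.2. The Classification

Define
$$\mathcal B_1=\Big\{\frac{2^n}{2^{n+1}-1}:n\ge0\Big\}\cup\Big\{\frac12,0\Big\},\qquad
\mathcal B=\mathcal B_1\cup\Big\{\frac2{4+\theta}:\theta\in\Theta\Big\}\cup\Big(\mathbb Q\cap\Big[0,\frac25\Big]\Big).$$

**Theorem 8 (Classification of Realizable Rates).**

1. Every game and class have an exponent $\beta\in\mathcal B$ such that $V_T\lesssim T^\beta(\log T)^{1-\beta}$ and, if $\beta>0$, also $V_T\gtrsim T^\beta$.
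2. For each fixed $k\ge2$, the exponents of proper ranking losses with top-$k$ feedback, over all $m$ and all classes, are exactly the members of $\mathcal B$.
3. For $k=1$, they are exactly the members of $\mathcal B_1$.

Each positive exponent in parts 2 and 3 is attained by a class of two constant rankers.

Table 1 displays the result.

**Table 1: Exponents of Proper Ranking Losses**

| Range of $\beta$ | $k=1$ | Each $k\ge2$ |
|---|---|---|
| $[\frac12,1]$ | $1,\frac23,\frac47,\frac8{15},\dots$ and $\frac12$ | the same |
| $[\frac49,\frac12)$ | none | $\frac8{17},\frac{16}{35},\frac{32}{71},\dots$ and $\frac49$ |
| $(\frac25,\frac49)$ | none | a set whose closure is null and has dimension one |
| $[0,\frac25]$ | $0$ | every rational |

For example, $\beta=3/7$ corresponds to $\theta=2/3$, whose orbit is $\{2/3,1/3\}$, so it occurs. The value $\beta=5/11$ corresponds to $\theta=2/5$, which doubles to $4/5$, so it does not.

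## 4. EXAMPLES

### 4.1. Losses That Can Be Driven to Zero

**Corollary 9.** Consider any ranking loss and class with top-$k$ feedback.

1. $V_T=o(T)$ holds if and only if every configuration whose distributions have the same $k$-label marginals has $\ell_\sigma=0$ for some ranking $\sigma$. In that case $\beta\le2/3$.
2. If each $L(\sigma,\cdot)$ is a sum of nonnegative terms that depend on at most $k$ labels each, then $\beta\le1/2$.

Part 2 covers pairwise decomposable losses for $k\ge2$, and singly decomposable losses already for $k=1$, provided their terms are nonnegative.

### 4.2. Effects of the Feedback Depth

The rank loss, the weighted rank loss, one minus NDCG, and one minus average precision all vanish exactly when there are no inversions. Here we scale losses to $[0,1]$ and set them to zero when their normalization is undefined.

**Corollary 10 (Rank Loss Exponents).** Let $m\ge3$, and suppose that $L(\sigma,R)=0$ exactly when $\operatorname{Inv}(\sigma,R)=\emptyset$. The largest exponent over all classes is $2/3$ for $k=1$, and $1/2$ for $2\le k\le m-1$.

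One judgment per round therefore suffices to drive the normalized measures to zero, although their minimax regret with this feedback is linear.

## 5. CONCLUSION

We classified the realizable rates of finite partial monitoring up to a logarithmic factor. Proper ranking losses attain all of them once two labels are judged, and only one convergent sequence, its limit and zero when one label is judged.

Several questions remain. Our results fix the game and the class as $T$ grows, and our algorithm is neither a black-box booster nor efficient in $m$. Classes that grow with $T$ may have a different spectrum. We have not determined the exact power of the logarithm. Finally, the losses in Proposition 7 treat labels differently from one another, and it would be interesting to know which exponents survive if the loss must be invariant under relabelling.

## Appendix A. DETAILED PROOFS

We use three standard facts.

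- **Minimax** (Sion, 1958). Let $F(\mu,u)$ be continuous, concave in $\mu$ on a compact convex set, and convex in $u$ on a convex set. Then $\inf_u\max_\mu F=\max_\mu\inf_uF$.
- **Ville's inequality.** A nonnegative supermartingale that starts at $1$ ever exceeds $c$ with probability at most $1/c$.
- **Semialgebraic growth** (Bochnak et al., 1998). The maximum of a coordinate over a semialgebraic family of nonempty compact sets is a semialgebraic function of the parameter. A semialgebraic function of $\lambda$ is either eventually zero or asymptotic to $c\lambda^q$ with $c\ne0$ and $q\in\mathbb Q$.

### A.1. Proof of Lemma 1

Convexity follows from concavity of the geometric mean. Take $z_1,\dots,z_n\ge0$ with maximum $\alpha^2$ and minimum $\gamma^2$, where $\alpha\ge\gamma\ge0$. Write AM, GM and HM for their three means. We claim that
$$(\alpha-\gamma)^2\le n(\mathrm{AM}-\mathrm{GM})\le n(\alpha-\gamma)^2.$$
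This is trivial for $n=1$. For the left inequality, replace a largest and a smallest entry by $\alpha\gamma$. The sum falls by $(\alpha-\gamma)^2$ and the product is unchanged, so the AM–GM inequality applies.

The right inequality is clear if $\gamma=0$. Otherwise, average the inequalities $z_h+\alpha^2\gamma^2/z_h\le\alpha^2+\gamma^2$ to get
$$\mathrm{AM}-\mathrm{GM}\le\mathrm{AM}-\mathrm{HM}\le\alpha^2+\gamma^2-\Big(\mathrm{HM}+\frac{\alpha^2\gamma^2}{\mathrm{HM}}\Big)\le(\alpha-\gamma)^2.$$
Finally,
$$(\alpha-\gamma)^2=\frac{(\alpha^2-\gamma^2)^2}{(\alpha+\gamma)^2}\asymp\frac{\sum_{h,h'}(z_h-z_{h'})^2}{\sum_hz_h}.$$
Apply these bounds to $z_h=P^a_h(o)$ and sum over $o$. ∎

### A.2. Proofs for the Optimal Algorithm

**Proof of Lemma 2.** Every configuration satisfies $\min_a(\ell_a-\lambda I_a)\le\varepsilon(\lambda)$, because the minimum is negative outside $\mathcal C_{x,S}(\lambda)$. Each $\ell_a-\lambda I_a$ is concave. By the minimax theorem, some $\pi$ satisfies
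$$\mathbb E_{a\sim\pi}[\ell_a(\mu)-\lambda I_a(\mu)]\le\varepsilon(\lambda)\quad\text{for all }\mu.\tag{3}$$
For $u$ with $\sum_hu_h\equiv0$, define
$$F(\mu,u)=\sum_{h\in S}\mathbb E_{a\sim\pi,\,y\sim\mu_h}\Big[L(a,y)+\lambda\big(e^{u_h(a,\Phi(a,y))}-1\big)\Big].$$
For nonnegative $z_h$ we have $n\prod_hz_h^{1/n}=\inf\{\sum_he^{u_h}z_h:\sum_hu_h=0\}$. Hence $\inf_uF(\mu,u)$ is the left side of (3).

The function $F$ is affine in $\mu$ and convex in $u$. A second use of the minimax theorem gives $u$ with $\max_\mu F(\mu,u)\le\varepsilon(\lambda)+1/T$. Let $c_h$ be the maximum of the left side of (2) over $y\in Z(h(x))$. Then $\sum_hc_h=\max_\mu F(\mu,u)$. ∎

**Proof of Theorem 3.** Put $\Gamma=\log(NT)$ and $\varepsilon'=\varepsilon(\lambda)+1/T$. An *epoch* is a maximal run of rounds with the same $S$. Consider an epoch that starts with $h^*\in S$. Write $\bar L_t=\mathbb E_{a\sim\pi}L(a,y_t)$ for the conditional expected loss in round $t$, and let $\Lambda$ be the running sum of $\bar L_t$ in this epoch. By (2),
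$$\mathbb E_{a\sim\pi}\,e^{u_{h^*}(a,\Phi(a,y_t))}\le1+\frac{c_{h^*}-\bar L_t}\lambda\le e^{(c_{h^*}-\bar L_t)/\lambda}.$$
So $\exp(G_{h^*}+\Lambda/\lambda)$ is a supermartingale during the epoch. Except with probability $1/(NT)$, we have $G_{h^*}+\Lambda/\lambda\le\Gamma$ throughout. On this event $h^*$ is not removed.

After $t$ rounds of the epoch, $\sum_{h\in S}G_h\ge-t\varepsilon'/\lambda$. Just before its last round, all scores are at most $\Gamma$. At that moment $G_{h^*}\ge-(N-1)\Gamma-t\varepsilon'/\lambda$, and therefore $\Lambda\le\lambda N\Gamma+t\varepsilon'$. The last round adds at most $1$.

At most $N$ epochs contain $h^*$. Thus with probability at least $1-1/T$,
$$\sum_t\bar L_t\le\lambda N^2\Gamma+T\varepsilon'+N.$$
The remaining event adds at most $1$ to the expectation. ∎

**Proof of Theorem 4.** Assume $\varepsilon(\lambda)>0$, and let $x,S,\mu$ attain it. In environment $h\in S$, we set $x_t=x$ and draw the outcomes independently from $\mu_h$. These sequences are realizable. We bound the loss averaged over $h$, so we may assume that the learner is deterministic.

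Let $b=\min\{T\varepsilon(\lambda),\lambda/(4n^2)\}$. Stop the interaction as soon as the chosen actions satisfy $\sum_t\ell_{a_t}(\mu)\ge b$, before the last feedback is revealed. This happens by round $T$. Along every stopped transcript, the rounds with revealed feedback have $\sum_tI_{a_t}\le b/\lambda\le1/(4n^2)$.

Fix $h,h'\in S$. By Lemma 1, the affinity $\sum_o\sqrt{P_h^a(o)P_{h'}^a(o)}$ is at least $1-I_a/2$. Induct on the tree of transcripts, using $(1-\eta)(1-\eta')\ge1-\eta-\eta'$. The two laws of the stopped transcript then have affinity $\kappa\ge1-1/(8n^2)$. Their total variation distance is at most $\sqrt{1-\kappa^2}\le1/(2n)$.

Let $\Lambda_h=\min\{b,\sum_t\mathbb E_{y\sim\mu_h}L(a_t,y)\}$, where the sum is over the stopped transcript. We always have $\sum_h\Lambda_h\ge b$. For any fixed $h'$,
$$\sum_h\mathbb E_h\Lambda_h\ge\sum_h\Big(\mathbb E_{h'}\Lambda_h-\frac b{2n}\Big)\ge\frac b2.$$
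The expected loss in environment $h$ is at least $\mathbb E_h\Lambda_h$. Hence $V_T\ge b/(2n)$. ∎

### A.3. Proof of Proposition 5

**Values below 2.** Nonzero members of a coin set are at least $1$. Suppose $w=1+(u+v)/2<2$ with $u\le v$. Then $u=0$ and $v=2w-2<w$. By induction, every member below $2$ lies in $\mathcal E$. Conversely, each finite initial segment of $\mathcal E$ is a coin set.

**Values from 3 on.** For $t\in[0,1)$ we have
$$2+t=1+\frac{\lfloor2t\rfloor+(2+f(t))}2.\tag{4}$$
If $t$ is rational, $\{0,1\}\cup\{2+f^i(t):i\ge0\}$ is therefore a coin set with maximum below $3$. Since $w+1=1+(w+w)/2$, we may add $3+t,4+t,\dots$ in turn. So every rational $\tau\ge3$ is a maximum.

**Values in $[2,3)$.** If $t=1-2^{-i}-2^{-j}\in K$, then $2+t=1+(u+v)/2$ for the members $u=2-2^{1-i}$ and $v=2-2^{1-j}$ of $\mathcal E$. Given $\theta\in\Theta$, take the numbers $2+t$ for $t$ in the orbit of $\theta$, stopping at the first visit to $K$. Add a long enough initial segment of $\mathcal E$. By (4), this is a coin set with maximum $2+\theta$.

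Conversely, let $W$ be a coin set with maximum $2+\theta\in[2,3)$, and put $U=\{t\ge0:2+t\in W\}$. Say that $t$ *escapes at time $e$* if $e$ is the least index with $f^e(t)>\theta$, and no earlier point of the orbit lies in $K$. It suffices to show that no member of $U$ escapes.

Otherwise, choose $t\in U$ with the least escape time $e$. Then $e\ge1$ and $t\notin K$. Write $2+t=1+(u+v)/2$ with $u\le v$ in $W$. As $u<2$, we have $u=2-2^{1-n}$ for some $n\ge0$. If also $v<2$, then $v\in\mathcal E$, and $t\ge0$ forces $t\in K$. So $t'=v-2=2t-u$ lies in $U$. We show that $t'$ escapes at time $e-1$, which is a contradiction.

If $n\le1$, then $t'=f(t)$ and this is clear. Let $n\ge2$. Then $t=1-2^{-n}+t'/2$ and $t'<2^{1-n}$. Consequently,
$$f^i(t)=1-2^i(1-t)\le t\quad(0\le i\le n),\qquad f^i(t')=2^it'\quad(0\le i\le n-1).$$
In particular, $e>n$ and $f^{n-1}(t')=f^n(t)\le\theta$. It remains to check that $2^it'\notin K$ for $i\le n-2$.

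These points are below $1/2$, and they are below $1/4$ unless $i=n-2$. The members of $K$ below $1/2$ are the numbers $1/2-2^{-j}$, each of which is $0$ or at least $1/4$. A visit to $K$ would thus give $2^{n-2}t'=1/2-2^{-j}$ for some $j\ge1$. But then $t=1-2^{-(n+j)}-2^{-(n+j)}\in K$, which is false.

**The closure of $\Theta$.** Almost every $\theta$ is irrational and has a dense orbit, so that $f^e(\theta)>\theta$ for some $e$. The maps $f,\dots,f^e$ are continuous near such a $\theta$, and the closure of $K$ contains only rationals. Hence a neighborhood of $\theta$ misses $\Theta$, and the closure of $\Theta$ has measure zero.

For the dimension, consider the binary expansions $0.1^{r+1}0\,b_10\,b_20\cdots$, where the $b_i$ are arbitrary words of length $r$. Every proper shift begins with at most $r$ ones. So the truncations after each $b_i$ lie in $\Theta$. Their limits form a set of Hausdorff dimension $r/(r+1)$, and $r$ is arbitrary. ∎

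### A.4. Proof of Proposition 6

There are finitely many pairs $(x,S)$, so it suffices to treat one pair. Write $\mathcal C(\lambda)=\mathcal C_{x,S}(\lambda)$. If this set is empty for some $\lambda$, the pair eventually contributes zero. Assume that it is never empty. Put $\delta=\lambda^{-1/2}$ and $\delta^\infty=0$.

**Orders.** Index the coordinates of a configuration by $j=(h,y)$. The family $\mathcal C(\lambda)$ is semialgebraic, so
$$\max_{\mu\in\mathcal C(\lambda)}\mu_j\asymp\delta^{w_j}\quad\text{for some }w_j\in\mathbb Q_{\ge0}\cup\{\infty\}.$$
Choose a maximizer for each $j$, and let $\mu^*=\mu^*(\lambda)$ be their average. By convexity, $\mu^*\in\mathcal C(\lambda)$. Also, $\mu^*_j\asymp\delta^{w_j}$ for all $j$ at once.

For a linear form $\phi$ with nonnegative coefficients, let $w(\phi)$ be the least $w_j$ among the coordinates that occur in $\phi$, with $w(0)=\infty$. Then $\phi\lesssim\delta^{w(\phi)}$ on $\mathcal C(\lambda)$, and $\phi(\mu^*)\asymp\delta^{w(\phi)}$. It follows that
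$$\max_{\mu\in\mathcal C(\lambda)}\min_a\ell_a(\mu)\asymp\delta^\tau,\qquad\tau=\max_aw(\ell_a).\tag{5}$$
We may assume that $\tau<\infty$.

For $i=(a,o,h,h')$, define
$$D_i=P^a_h(o)-P^a_{h'}(o),\qquad M_i=\sum_{h''\in S}P^a_{h''}(o),\qquad\ell_i=\ell_a,\qquad d_i=1+\frac{w(M_i)+w(\ell_i)}2.$$
By (1), every $\mu\in\mathcal C(\lambda)$ satisfies
$$D_i(\mu)^2\lesssim\delta^2M_i(\mu)\ell_i(\mu)\quad\text{for all }i,\tag{6}$$
and hence $|D_i(\mu)|\lesssim\delta^{d_i}$. Conversely, a configuration that satisfies (6) lies in $\mathcal C(c\lambda)$ for a constant $c>0$.

**Claim.** If a coordinate has order $\omega\in(0,\infty)$, then some $i$ has $d_i=\omega$ and $w(M_i)\le\omega$.

Suppose not. By compactness, some $\mu^\circ$ lies in every $\mathcal C(\lambda)$. It has $D_i(\mu^\circ)=0$ for all $i$, and $\mu_j^\circ=0$ whenever $w_j>0$. Let $\mathcal V$ be the space of vectors $v$ with $\sum_yv_{h,y}=0$ for each $h$. Consider the linear map
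$$\Pi(v)=\Big((v_j)_{j:\,w_j\ge\omega},\ (D_i(v))_{i:\,d_i>\omega}\Big).$$
The vectors $\delta^{-\omega}(\mu^*-\mu^\circ)$ lie in $\mathcal V$. In their images under $\Pi$, the entries with $w_j=\omega$ stay between two positive constants, and all other entries tend to zero. The subspace $\Pi(\mathcal V)$ is closed. Passing to a subsequence, we obtain a fixed $v\in\mathcal V$ with
$$v_j>0\ \text{ if }w_j=\omega,\qquad v_j=0\ \text{ if }w_j>\omega,\qquad D_i(v)=0\ \text{ if }d_i>\omega.$$
We also have $D_i(v)=0$ if $w(M_i)>\omega$, since every coordinate of $D_i$ occurs in $M_i$. By our supposition, $D_i(v)\ne0$ is therefore possible only when $d_i<\omega$.

Choose $\omega'\in(0,\omega)$ larger than every $w_j$ and every $d_i$ that is below $\omega$. Set $\mu'=\mu^*+\delta^{\omega'}v$. Coordinates with $w_j<\omega$ change by a vanishing fraction, and no other coordinate decreases. So for large $\lambda$, $\mu'$ is a configuration and $\mu'\ge\mu^*/2$. For every $i$,
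$$D_i(\mu')^2\lesssim\delta^{2d_i}\asymp\delta^2M_i(\mu^*)\ell_i(\mu^*)\le4\delta^2M_i(\mu')\ell_i(\mu').$$
Thus $\mu'\in\mathcal C(c\lambda)$, and its coordinates of order $\omega$ must be $\lesssim\delta^\omega$. But they are $\gtrsim\delta^{\omega'}$. This contradiction proves the claim.

Now let $W=\{0\}\cup\{w_j:w_j\le\tau\}$, whose maximum is $\tau$. For nonzero $\omega\in W$, the claim gives
$$\omega=1+\frac{w(M_i)+w(\ell_i)}2,\qquad w(M_i)\le\omega,\quad w(\ell_i)\le\tau.$$
Both orders on the right belong to $W$, so $W$ is a coin set.

**One judged label.** For a proper loss, $\emptyset$ and $[m]$ lie in every $Z(\sigma)$. The configuration in which each $\mu_h$ is uniform on these two sets lies in every $\mathcal C(\lambda)$. If $k=1$, it gives probability $1/2$ to both feedback values of every ranking. Hence $w(M_i)=0$ for every possible feedback value. For $\tau>0$ the claim then gives $\tau\le1+\tau/2$, that is, $\tau\le2$. ∎

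### A.5. Proof of Proposition 7

**The case $\tau=0$.** Take $m=k+2$. Let the class consist of a ranking $\sigma_+$ and its reverse $\sigma_-$. Give a set $R$ the sign $s=(-1)^{|R|}$. Let $L(\sigma,R)=0$ if $\operatorname{Inv}(\sigma,R)\subseteq\operatorname{Inv}(\sigma_s,R)$, and let it be $1$ otherwise. This loss is proper.

Let $\mu_s$ be uniform on the sets of sign $s$. These two distributions have the same $k$-label marginals, so every $I_\sigma$ is zero. Any $\sigma$ orders some pair differently from some $\sigma_s$. Since $m\ge3$, there is a set of sign $s$ on which $\sigma$ inverts this pair and $\sigma_s$ does not. Hence $\varepsilon(\lambda)\asymp1$.

From now on, let $W=\{0=w_0<w_1<\dots<w_J=\tau\}$ be a coin set with $J\ge1$. For $j\ge1$ choose indices $p(j)\le r(j)$ with
$$2w_j=2+w_{p(j)}+w_{r(j)}.\tag{7}$$
Then $p(j)<j$. If $k=1$, Proposition 5 lets us take $W$ to be $\{0,2\}$ or an initial segment of $\mathcal E$, and to take $p(j)=0$ for all $j$.

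#### A.5.1. The Construction

The labels fall into the following disjoint groups.

- For each $1\le j\le J$ and $s\in\{+,-\}$, a block $B_{j,s}$ of $k$ labels, one of which is its *key*.
- A dummy group $B_0$ of $k$ labels.
- Four *guards* $g_+,g_-,b_+,b_-$.
- A *tag* $z_\rho$ for each of the $2J+3$ reference rankings $\rho$ defined below.

A block *fires* in $R$ if its key is its only relevant label. Level $j\ge1$ is *active* if exactly one of $B_{j,+}$ and $B_{j,-}$ fires. Level $0$ is always active. We call $R$ *$s$-admissible* if, for every $j\ge1$:

- if both blocks of level $j$ fire, then level $p(j)$ is active;
- if level $j$ is active, then the firing block is $B_{j,s}$, and $g_s\in R$ and $b_s\notin R$.

A set is *admissible* if it is $s$-admissible for some $s$. An admissible set with no active level $j\ge1$ is *neutral*. Neutral sets are admissible for both signs.

The *reference rankings* are two rankings $\sigma_\pm$ and $2J+1$ *probes*. Each reference ranking $\rho$ ends with the tags, and has $z_\rho$ last. The ranking $\sigma_s$ lists
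$$B_0,\quad g_s,\quad b_{-s},\quad\text{the blocks of sign }s,\quad\text{the blocks of sign }{-s},\quad g_{-s},\quad b_s,\quad\text{the tags},$$
with each key last in its block. The probe $\rho_{j,s}$ begins with $B_{j,s}$ and has *level* $r(j)$. The probe $\rho_0$ begins with $B_0$ and has level $J$. Every probe ranks $g_+$ and $g_-$ above $b_+$ and $b_-$. All other choices are arbitrary.

We *approve* $\sigma_s$ for the $s$-admissible sets. We approve a probe of level $j$ for the admissible sets in which level $j$ is not active. Define
$$L(\sigma,R)=\begin{cases}0&\text{if }\operatorname{Inv}(\sigma,R)=\emptyset,\\0&\text{if }\operatorname{Inv}(\sigma,R)\subseteq\operatorname{Inv}(\rho,R)\text{ for some }\rho\text{ approved for }R,\\1&\text{otherwise.}\end{cases}$$
This loss is proper. The class is $\mathcal H=\{\sigma_+,\sigma_-\}$.

We check that $Z(\sigma_s)$ is exactly the family of $s$-admissible sets. Such sets belong to $Z(\sigma_s)$ by approval. Next, every prefix of $\sigma_s$ is $s$-admissible. For $k\ge2$, a prefix fires no block. For $k=1$, the first condition holds because $p(j)=0$, and the second follows from the displayed order.

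Now suppose that $R$ is not $s$-admissible, so that it is not a prefix of $\sigma_s$. If $R$ is not admissible, nothing is approved for it. Otherwise it is $(-s)$-admissible and not neutral, so $g_{-s}\in R$ and $b_{-s}\notin R$. The ranking $\sigma_s$ inverts this pair, and no other reference ranking does. In both cases $L(\sigma_s,R)=1$.

Singletons $S$ contribute zero to $\varepsilon$. So we only consider configurations $(\mu_+,\mu_-)$ for $S=\mathcal H$. As before, $\delta=\lambda^{-1/2}$.

#### A.5.2. The Upper Bound on $\varepsilon$

Let $q_j=\mu_+(j\text{ is active})+\mu_-(j\text{ is active})$, and let $F_{j,s}$ be the event that $B_{j,s}$ fires. For $j\ge1$, admissibility gives
$$\big[\mu_+(F_{j,+})-\mu_-(F_{j,+})\big]-\big[\mu_+(F_{j,-})-\mu_-(F_{j,-})\big]=q_j,$$
$$\mu_+(F_{j,s})+\mu_-(F_{j,s})\le q_j+q_{p(j)}.$$
One of the two brackets has absolute value at least $q_j/2$. The event $F_{j,s}$ is a single feedback value of $\rho_{j,s}$, and $\ell_{\rho_{j,s}}\le q_{r(j)}$. By (6), on $\mathcal C(\lambda)$ we have
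$$q_j^2\lesssim\delta^2\,(q_j+q_{p(j)})\,q_{r(j)}.\tag{8}$$

The sets $\mathcal C(\lambda)$ are nonempty, so the orders $\zeta_j=w(q_j)$ of Appendix A.4 are defined, and $\zeta_0=0$. We claim that $\zeta_j\ge w_j$ for all $j$.

Otherwise $\Delta=\max_j(w_j-\zeta_j)$ is positive. Let $j$ be the least maximizer, so that $j\ge1$ and $\zeta_j<\infty$. Evaluating (8) at $\mu^*$ gives $2\zeta_j\ge2+\min\{\zeta_j,\zeta_{p(j)}\}+\zeta_{r(j)}$. Subtracting this from (7),
$$2\Delta\le\big(w_{p(j)}-\min\{\zeta_j,\zeta_{p(j)}\}\big)+\big(w_{r(j)}-\zeta_{r(j)}\big).$$
The second term is at most $\Delta$. The first is less than $\Delta$, because $w_{p(j)}<w_j$ and $p(j)<j$. This is a contradiction.

Since $\ell_{\rho_0}\le q_J$, we conclude that $\varepsilon(\lambda)\lesssim\delta^\tau$.

#### A.5.3. The Lower Bound on $\varepsilon$

Let $\nu_0$ be uniform on the neutral sets. For $j\ge1$, let $R_{j,s}$ consist of $g_+$, $g_-$, the key of $B_{j,s}$, and the keys of both blocks of every level $i$ with $p(i)=j$. Let $\nu_{j,s}$ be the law of $R_{j,s}$ together with one uniformly random tag. These sets are $s$-admissible, and $j$ is their only positive active level. For large $\lambda$, define
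$$\mu_s=\Big(1-\sum_{j\ge1}\delta^{w_j}\Big)\nu_0+\sum_{j\ge1}\delta^{w_j}\nu_{j,s}.$$
Fix any ranking $\sigma$. We show that $\ell_\sigma\gtrsim\delta^\tau$ and $\lambda I_\sigma\lesssim\ell_\sigma$.

**Information.** There are three cases.

1. If $\mathcal T^k(\sigma)=B_0$, the two feedback laws agree, and $I_\sigma=0$.
2. If $\mathcal T^k(\sigma)=B_{j,s}$, the two laws differ by moving mass $\delta^{w_j}$ between the firing pattern and the empty pattern. The empty pattern has probability $\gtrsim1$. The firing pattern has probability $\gtrsim\delta^{w_{p(j)}}$, supplied by $\nu_{p(j),\pm}$, or by $\nu_0$ if $p(j)=0$. By (1) and (7), $I_\sigma\lesssim\delta^{2w_j-w_{p(j)}}=\delta^{2+w_{r(j)}}$.
3. Otherwise, every block has an unobserved label. So every feedback pattern extends to a set in which no block fires, and such a set is neutral. All patterns thus have probability $\gtrsim1$. The two laws differ by $O(\delta)$, because $w_j\ge1$ for $j\ge1$. Hence $I_\sigma\lesssim\delta^2$.

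In particular, $\lambda I_\sigma\lesssim1$ in every case.

**Loss.** Let $z_\rho$ be the tag that $\sigma$ ranks lowest. Suppose that $z_\rho$ is the only tag in $R$. For each reference ranking $\rho'\ne\rho$, the pair $(z_\rho,z_{\rho'})$ is inverted by $\sigma$ and not by $\rho'$. Therefore
$$L(\sigma,R)=0\quad\text{only if}\quad\rho\text{ is approved for }R\text{ and }\operatorname{Inv}(\sigma,R)\subseteq\operatorname{Inv}(\rho,R).\tag{9}$$

If $\rho$ is a probe of level $i$, this gives $\ell_\sigma\gtrsim\delta^{w_i}$. Indeed, we may use $R=R_{i,+}\cup\{z_\rho\}$ for $i\ge1$, and $R=\{z_\rho\}$ for $i=0$. If $\rho=\sigma_s$, the set $R_{J,-s}\cup\{z_\rho\}$ gives $\ell_\sigma\gtrsim\delta^\tau$. Thus $\ell_\sigma\gtrsim\delta^\tau$ always.

**Comparison.** Let $Q=\mathcal T^k(\rho)$, except that we take $Q=B_{j,+}\cup B_{j,-}$ when $k=1$ and $\rho=\rho_{j,s}$. The set $R=Q\cup\{z_\rho\}$ is neutral.

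Suppose first that $\mathcal T^k(\sigma)\not\subseteq Q$. Choose $v\in\mathcal T^k(\sigma)\setminus Q$ with $v\ne z_\rho$. This is possible, since if $z_\rho$ is in the top $k$ then so is every other tag. Choose also $u\in\mathcal T^k(\rho)\setminus\mathcal T^k(\sigma)$. On $R$, the pair $(u,v)$ is inverted by $\sigma$ and not by $\rho$. By (9), $\ell_\sigma\gtrsim1\gtrsim\lambda I_\sigma$.

Suppose next that $\mathcal T^k(\sigma)\subseteq Q$. If $Q=B_0$, then $I_\sigma=0$. Otherwise $\rho=\rho_{j,s}$ for some $j$ and $s$, and $\mathcal T^k(\sigma)$ is a block of level $j$. Then $\lambda I_\sigma\lesssim\delta^{w_{r(j)}}\lesssim\ell_\sigma$.

We have shown that $(\mu_+,\mu_-)\in\mathcal C(c\lambda)$ for a constant $c>0$, and that $\min_\sigma\ell_\sigma\gtrsim\delta^\tau$. Rescaling $\lambda$ gives $\varepsilon(\lambda)\gtrsim\lambda^{-\tau/2}$. ∎

### A.6. Proof of Theorem 8

If $\varepsilon$ is eventually zero, Theorem 3 with a constant $\lambda$ gives $V_T\lesssim\log T$, and we set $\beta=0$.

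Otherwise, Proposition 6 gives $\varepsilon(\lambda)\asymp\lambda^{-\tau/2}$, and we set $\beta=2/(2+\tau)$. Theorem 3 with $\lambda=(T/\log T)^\beta$ gives the upper bound. Theorem 4 with $\lambda=T^\beta$ gives the lower bound.

The map $\tau\mapsto2/(2+\tau)$ sends the set in Proposition 5 onto $\mathcal B\setminus\{0\}$. It sends the part with $\tau\le2$ onto $\mathcal B_1\setminus\{0\}$. Proposition 6 therefore excludes all other exponents, and Proposition 7 attains the listed positive ones. A class with one ranker has exponent $0$. ∎

### A.7. Proofs for the Examples

**Proof of Corollary 9.** The intersection $\bigcap_\lambda\mathcal C_{x,S}(\lambda)$ consists of the configurations with all $I_\sigma=0$. These are the ones with equal $k$-label marginals. By compactness, the condition in part 1 is equivalent to $\varepsilon(\lambda)\to0$, and hence to $\beta<1$. The largest member of $\mathcal B$ below $1$ is $2/3$.

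For part 2, let $\mu\in\mathcal C_{x,S}(\lambda)$, so that every $I_\sigma\le n/\lambda$. Fix $h\in S$ and a term of $L(h(x),\cdot)$. The event that this term is positive is determined by the feedback of some ranking, and it has probability zero under $\mu_h$. By Lemma 1, it has probability at most $n/\lambda$ under every $\mu_{h'}$. Thus $\ell_{h(x)}\lesssim1/\lambda$, and $\beta\le1/2$. ∎

**Proof of Corollary 10.** Two losses with the same zeros are within constant factors of each other. So we may use the rank loss, which is proportional to $|\operatorname{Inv}(\sigma,R)|$. For $k\ge2$, part 2 of Corollary 9 gives $\beta\le1/2$.

For $k=1$, note that a distribution on the prefixes of a ranking is determined by its marginals $q_l=\Pr[l\in R]$. It is the law of $\{l:q_l\ge U\}$ for $U$ uniform on $(0,1)$. Equal marginals therefore force all the $\mu_h$ to coincide, and then $\ell_{h(x)}=0$. Part 1 of Corollary 9 gives $\beta\le2/3$.

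For the lower bounds, take the constant rankers $(1,\dots,m)$ and $(1,\dots,m-2,m,m-1)$. For small $\eta$, let each $\mu_h$ put mass $(1-\eta)/2$ on each of $[m-2]$ and $[m]$, and mass $\eta$ on its own prefix of length $m-1$.

Every ranking has $\ell_\sigma\gtrsim\eta$ and $I_\sigma\lesssim\eta$. A ranking whose last two labels are not $\{m-1,m\}$ has $\ell_\sigma\gtrsim1$. Any other ranking observes at most one of these two labels when $k\le m-1$, so it has $I_\sigma\lesssim\eta^2$. Hence the configuration lies in $\mathcal C(\lambda)$ for $\eta=c/\lambda$ with $c$ small. This gives $\beta\ge1/2$.

When $k=1$, every ranking has $I_\sigma\lesssim\eta^2$, and those ending with $\{m-1,m\}$ have $I_\sigma=0$. We may then take $\eta=c/\sqrt\lambda$, which gives $\beta\ge2/3$. ∎
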